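\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Censoring compound Poisson counts for distribution-free inference, with a rigidity property of stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent compound Poisson counts with a common cluster-size law, any statistic whose distribution, at arbitrary given intensities, is the same under two discrete stable laws and one non-stable law is shown to be a randomized function of the order in which the counts vanish as geometric censoring grows stronger. When the cluster-size law is unknown, reducing the data to this order leaves minimax risks unchanged at every sample size.
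\end{abstract}

\section{Introduction}

Overdispersed counts are commonly modelled as a Poisson number of clusters of random size, and every infinitely divisible count distribution has this form (Feller, 1968, Section XII.2). The intensity of the clusters is often the quantity of interest, while their size law is a nuisance which need not have a finite mean. The discrete stable family of Steutel and van Harn (1979) is the standard example. To estimate its parameters, Di Noia et al.\ (2022) replace each count by zero unless it falls below an independent Geometric variable with parameter $p$, and then match moments (see Barabesi et al., 2024, for positive variables). In that approach one value of $p$ is selected and the auxiliary randomness is averaged out. Here we keep the randomness and let $p$ increase from $0$ to $1$, so that the counts vanish one after another. The law of the order in which they vanish depends on the intensities but not on the cluster sizes. We ask whether any other statistic has this property.

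Essentially none has, and very few cluster laws are needed to see it. A statistic which cannot tell two discrete stable laws apart must be built from geometric censoring. If it cannot tell them from just one non-stable law either, it must be built from the censoring order, and it is then insensitive to every cluster law. The same conclusion holds within the usual light-tailed families, the P\'olya--Aeppli family being the exception. Moreover, any procedure, distribution-free or not, can be replaced by one based on the censoring order without increasing its worst-case risk.

The construction itself has well-known ingredients. Minima of a random number of variables were studied by Marshall and Olkin (1997), among others. Stable frailties produce Weibull laws (Hougaard, 1986), compound Poisson frailties produce proportional hazards (Aalen and Hjort, 2002), and competing exponential clocks produce size-biased permutations (Perman et al., 1992; Pitman and Tran, 2015). Our contribution is the converse. Its closest statistical precedent appears to be the characterization of rank statistics by Bell (1964), which concerns continuous data and uses all increasing transformations. In our setting the cluster law does not act by transforming the counts, and three laws suffice. Valero and Ginebra (2026) show that connected finite-dimensional families of generating functions which are closed under composition must commute. This accords with the exceptions found below, but does not describe distribution-free statistics. The proofs adapt the extraction of vector fields from non-commuting analytic maps (Nakai, 1994), the use of Ramsey's theorem to obtain order-invariant rules (Moran et al., 1985), and Hunt--Stein averaging.

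Section \ref{sec:order} introduces the censoring order and Section \ref{sec:stable} contains the main results. Section \ref{sec:more} treats light tails and minimax procedures, and Section \ref{sec:disc} describes what remains open. Proofs are collected in the Appendix.

\section{Censoring at all strengths}
\label{sec:order}

A \emph{cluster law} is a distribution on $\{1,2,\dots\}$, identified with its probability generating function (p.g.f.) $h$. Let $n\ge2$ and let $X=(X_1,\dots,X_n)$ consist of independent random variables (r.v.s) with p.g.f.s
$$g_i(s)=\exp\{-\lambda_i(1-h(s))\},\qquad \lambda=(\lambda_1,\dots,\lambda_n)\in\,]0,\infty[^n .$$
We write $\E_{\lambda,h}$ for the expectation and $|x|=x_1+\dots+x_n$. Functions of one variable act on vectors coordinatewise.

Let $U_{i,j}$ be independent uniform r.v.s on $]0,1[$, independent of $X$. Then $T_{p,i}=\min\{j:U_{i,j}\le p\}$ is Geometric with parameter $p$, and the $p$-censorings $X_i\mathbf 1_{\{X_i<T_{p,i}\}}$ are defined for all $p\in\,]0,1[$ at once. The $i$-th count is left intact as long as $p$ is below its \emph{threshold}
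$$M_i=\min\{U_{i,1},\dots,U_{i,X_i}\},$$
where $M_i=1$ if $X_i=0$. Put $W_i=-\log M_i$. The \emph{censoring order} $R$ lists the indices of the positive counts by increasing threshold. Its values are the $\lfloor e\,n!\rfloor$ ordered subsets of $\{1,\dots,n\}$, including the empty one. Finally, put
$$G_h(w)=-\log\{1-h(1-e^{-w})\},\qquad w\ge0,$$
and let $\pi_\lambda$ be the product law on $[0,\infty[^n$ with marginal distribution functions $\exp(-\lambda_ie^{-v})$, $v\ge0$.

\begin{prop}\label{basic}
For any cluster law $h$, the vector $G_h(W)$ has law $\pi_\lambda$. In particular, the law of $R$ does not depend on $h$. Moreover, for $r=(r_1,\dots,r_d)$,
\begin{equation}\label{K}
K(x,r):=P(R=r\mid X=x)=\prod_{j=1}^d\frac{x_{r_j}}{x_{r_j}+\dots+x_{r_d}}
\end{equation}
if $\{r_1,\dots,r_d\}=\{i:x_i>0\}$, and $K(x,r)=0$ otherwise.
\end{prop}

Let $\HH$ be a class of cluster laws. A bounded function $\phi$ on $\N_0^n$ is \emph{$\HH$-free} if, for each $\lambda$ in some nonempty open set, $\E_{\lambda,h}[\phi(X)]$ is the same for all $h\in\HH$. A possibly randomized statistic $S$ is $\HH$-free if all the functions $x\mapsto P(S\in A\mid X=x)$ are. By Proposition \ref{basic}, every function
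\begin{equation}\label{rank}
\phi(x)=\sum_rK(x,r)f(r)
\end{equation}
is $\HH$-free. We call $\HH$ \emph{rigid} if there are no other $\HH$-free functions. The smaller the class, the stronger this assertion.

\section{Free statistics for the discrete stable family}
\label{sec:stable}

The discrete stable laws $\mathcal{DS}(a,\lambda_i)$ correspond to the Sibuya cluster laws
$$h_a(s)=1-(1-s)^a,\qquad a\in\,]0,1],$$
with $a=1$ giving Poisson counts. We abbreviate $\E_{\lambda,h_a}$ to $\E_{\lambda,a}$. Since $G_{h_a}(w)=aw$, the thresholds are Weibull r.v.s censored at $1$, and the index only rescales $W$. The first result shows that geometric censoring is forced as soon as two values of the index have to be eliminated. Throughout, ``a.e.'' refers to $\mu=(\delta_0+\mathrm{Lebesgue})^{\otimes n}$ on $[0,\infty[^n$, which is equivalent to every $\pi_\lambda$.

\begin{prop}\label{two}
Let $0<a'<a\le1$. A bounded function $\phi$ is $\{h_a,h_{a'}\}$-free if and only if
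$$\phi(x)=\E[\psi(W)\mid X=x]$$
for a bounded Borel function $\psi$ such that $\psi(aw)=\psi(a'w)$ a.e. The function $\psi$ is a.e.\ unique and lies a.e.\ between $\inf\phi$ and $\sup\phi$.
\end{prop}

In particular the direction $D=W/|W|$, with $D=0$ if $W=0$, is free over the whole stable family. It is much finer than $R$. The main result states that any single departure from stability destroys all of the difference.

\begin{prop}\label{three}
A class of cluster laws which contains two distinct Sibuya laws is rigid if and only if it also contains a law which is not Sibuya.
\end{prop}

No moment, support or regularity condition is imposed on the third law. For instance, clusters of size one, clusters of size two and Sibuya clusters of index $1/2$ form a rigid class. The statistical meaning of rigidity is as follows.

\begin{cor}\label{stat}
Let $\HH$ be rigid. Then the $\HH$-free functions form a space of dimension $\lfloor e\,n!\rfloor$. For every $\HH$-free statistic $S$, with values in any measurable space, there are unique probability measures $\nu_r$ such that
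$$P(S\in\cdot\mid X=x)=\sum_rK(x,r)\,\nu_r .$$
Thus $S$ can be generated from $R$ alone, and its law is the same for all cluster laws. If $S$ is not randomized, each event $\{S\in A\}$ depends only on which counts are zero.
\end{cor}

For $n=2$, the free functions are spanned by the indicators of the four patterns of zeros and by $x_1/(x_1+x_2)$, with $0/0=0$. The last assertion of Corollary \ref{stat} shows that the randomness of censoring cannot be dispensed with if exact freedom from the cluster law is required.

\section{Light tails and minimax applications}
\label{sec:more}

\subsection{Light-tailed families}
Rigidity does not require heavy tails. Let $B(t)=\sum_{k\ge1}b_kt^k$, with $b_k\ge0$ and $b_1b_2>0$, converge on a nonempty open interval $I\subset\,]0,\infty[$.

\begin{prop}\label{light}
The class of cluster laws $s\mapsto B(ts)/B(t)$, $t\in I$, is rigid if and only if $(b_k)$ is not a geometric sequence.
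\end{prop}

Hence the following families are rigid, however short $I$ may be: the Hermite, with $B(t)=t+t^2$; the negative binomial, with $B(t)=-\log(1-t)$; the Neyman type A, with $B(t)=e^t-1$; and the tempered stable family of Zhu and Joe (2009), with $B(t)=1-(1-t)^a$ and $a<1$ fixed. The geometric case is the P\'olya--Aeppli family.

\subsection{Minimax procedures}
So far the intensities have ranged over an open set. In a random sample or a regression model they are constrained, and more free statistics exist. One may also be willing to use statistics which are not free. Neither possibility improves the worst-case risk.

\begin{prop}\label{minimax}
Let $S$ be a possibly randomized statistic with values in a compact metric space. In each of the cases below there is a randomized statistic $S^*$ such that, simultaneously for all $\lambda$ and all lower semicontinuous $\ell\ge0$,
\begin{equation}\label{risk}
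\E_\lambda[\ell(S^*)]\le\sup_{h\in\HH}\E_{\lambda,h}[\ell(S)].
\end{equation}
\begin{itemize}
\item[(i)] $\HH$ is convex and contains laws with non-increasing probability mass function (p.m.f.) $q$ and arbitrarily small $q(1)$. Then $S^*$ uses only $R$.
\item[(ii)] $\HH$ is the class of Sibuya laws. Then $S^*$ uses only $D$.
\end{itemize}
\end{prop}

The left-hand side of \eqref{risk} does not depend on $h\in\HH$, and the loss $\ell$ may depend on $\lambda$. Therefore, for any set of intensity vectors, the minimax risk based on $X$ equals that based on $R$ in case (i), and that based on $D$ in case (ii). Case (i) covers the class of all cluster laws, that of finitely supported ones, and that of finite Sibuya mixtures. For example, the Neyman--Pearson test based on $R$ is maximin, among all tests of its level, for one intensity vector against another.

In the model of Di Noia et al.\ (2022), a random sample from $\mathcal{DS}(a,\lambda)$, case (ii) reduces minimax inference on $\lambda$ over $a\in\,]0,1]$ to shape-invariant inference for a censored Weibull sample. Tests and confidence sets for $\lambda$ based on $D$ can be calibrated exactly with Poisson samples.

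In the regression model $\lambda_i=\exp(\alpha+\beta^{\top}z_i)$, the r.v.s $\exp\{-G_h(W_i)\}$ are exponential lifetimes with rates $\lambda_i$, observed up to time $1$, and $R$ is their order of failure. The partial likelihood of Cox (1972) is a function of $R$. Its maximizer has therefore the same law for every cluster law, so that its classical large-sample theory applies uniformly in $h$, with no moment assumption. By case (i), the minimax risk for estimating $\beta$ in a compact set with unknown $h$ is exactly that of rank procedures in this Cox model.

\section{Discussion}
\label{sec:disc}

Geometric censoring was introduced as a convenient way of creating moments, but Proposition \ref{two} shows that it can be recovered from the discrete stable family itself. Once all its strengths are used together there is no parameter $p$ to select, and the resulting order generates every statistic which is free of the cluster law.

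The classification of rigid classes is complete when the class contains two Sibuya laws, and for the power series families of Proposition \ref{light}. It is not settled in general. The two exceptional families found here, the Sibuya and the geometric, consist of p.g.f.s which commute under composition. This suggests that the identity together with any two non-commuting p.g.f.s is rigid, apart from lattice obstructions such as all cluster sizes being odd. We have no proof of this.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection*{Proof of Proposition \ref{basic}}
For $w\ge0$ we have $P(W_i\le w\mid X)=(1-e^{-w})^{X_i}$, with $0^0=1$. Hence
$$P(W_i\le w)=g_i(1-e^{-w})=\exp\{-\lambda_ie^{-G_h(w)}\}.$$
Since $G_h$ is an increasing bijection of $[0,\infty[$, the vector $G_h(W)$ has law $\pi_\lambda$, and $R$ lists its positive coordinates in decreasing order. Given $X=x$, the r.v.s $-\log(1-M_i)$ with $x_i>0$ are independent exponentials with rates $x_i$. Lack of memory gives \eqref{K}.\qed

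\subsection*{Two auxiliary results}
Write $\Gamma\psi(x)=\E[\psi(W)\mid X=x]$. Let $P_h\phi(x)$ be the expectation of $\phi$ when the $i$-th count is the sum of exactly $x_i$ independent clusters with law $h$. Then $P_hP_{\tilde h}=P_{h\circ\tilde h}$. In particular, with $P_a=P_{h_a}$, we have $P_aP_c=P_{ac}$. Total variation distance is the largest difference between the probabilities of an event.

\begin{lem}\label{complete}
Let $\phi$ and $\psi$ be bounded.
\begin{itemize}
\item[(i)] $\phi$ is $\HH$-free if and only if $P_h\phi$ is the same for all $h\in\HH$. The defining equality then holds for every $\lambda$.
\item[(ii)] If, for some $a$, $\E_{\lambda,a}[\phi(X)]=0$ for all $\lambda$, then $\phi=0$.
\item[(iii)] If $\Gamma\psi=0$, or if $\int\psi\,d\pi_\lambda=0$ for all $\lambda$, then $\psi=0$ a.e.
\end{itemize}
\end{lem}

\begin{proof}
Conditioning on the numbers of clusters gives
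$$e^{|\lambda|}\E_{\lambda,h}[\phi(X)]=\sum_xP_h\phi(x)\prod_i\frac{\lambda_i^{x_i}}{x_i!}.$$
This is an entire function of $\lambda$, which proves (i).

In (ii) it follows that $P_a\phi=0$. Regard $\phi$ as a continuous linear functional on the Banach algebra of power series in $s_1,\dots,s_n$ with summable coefficients. It annihilates all the products $\prod_ih_a(s_i)^{x_i}$. Now
$$s=1-(1-h_a(s))^{1/a}=\sum_{k\ge1}(-1)^{k-1}\binom{1/a}{k}h_a(s)^k .$$
The series converges in norm, because each $h_a^k$ has norm one and the binomial coefficients are absolutely summable. Thus every monomial lies in the closed span of those products, and $\phi=0$.

In (iii), $\pi_\lambda$ is the law of $W$ for Poisson counts, so the second hypothesis implies the first by (ii). Fix the set of positive coordinates of $x$. On that set the r.v.s $s_i=1-e^{-W_i}$ have conditional density $\prod_ix_is_i^{x_i-1}$. Hence $\psi$, as a function of these $s_i$, is orthogonal to all polynomials on the unit cube. It therefore vanishes a.e.\ on each face of $[0,\infty[^n$.
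\end{proof}

For $w\in[0,\infty[^n$, let $\widetilde X(w)$ have independent coordinates, equal to zero if $w_i=0$ and Geometric with parameter $e^{-w_i}$ otherwise. Let $\eta(c)$ be the total variation distance between the standard Gamma laws with shapes $1-c$ and $1$. By Scheff\'e's Lemma, $\eta(c)\to0$ as $c\to0$.

\begin{lem}\label{reverse}
Under the cluster law $h_c$ with $0<c<1$, the conditional law of $X$ given $W=w$ is within $n\eta(c)+c|\lambda|$ of the law of $\widetilde X(w)$ in total variation.
\end{lem}

\begin{proof}
By independence it suffices to treat one coordinate. If $W_i=0$ then $X_i=0$. Given $M_i=u<1$, the p.m.f.\ of $X_i$ is proportional to $P(X_i=x)\,x(1-u)^{x-1}$. Since $g_i'(s)=\lambda_ic(1-s)^{c-1}g_i(s)$, its p.g.f.\ is
$$\frac{s\,g_i'(s(1-u))}{g_i'(1-u)}=s\Big(\frac{u}{1-s(1-u)}\Big)^{1-c}\,\frac{g_i(s(1-u))}{g_i(1-u)}.$$
So $X_i$ is distributed as $1+Y+Z$ with $Y,Z$ independent. Here $Y$ is mixed Poisson, with mean $(1-u)/u$ times a Gamma r.v.\ of shape $1-c$, and $\E[Z]=\lambda_ic(1-u)u^{c-1}$. Changing the shape to $1$ costs at most $\eta(c)$ and makes $1+Y$ Geometric with parameter $u$. Shifting this Geometric law by $z$ moves it by $1-(1-u)^z\le uz$. Thus removing $Z$ costs at most $u\E[Z]\le\lambda_ic$.
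\end{proof}

\subsection*{Proof of Proposition \ref{two}}
By Proposition \ref{basic}, $\E_{\lambda,h}[\Gamma\psi(X)]=\int\psi\circ G_h^{-1}\,d\pi_\lambda$. The map $G_h$ fixes $0$ and is a diffeomorphism of $]0,\infty[$, so it preserves null sets. Lemma \ref{complete} therefore shows that, for any cluster law $h$,
\begin{equation}\label{inv}
\Gamma\psi\ \text{is $\{h_a,h\}$-free}\iff\psi(G_h(w)/a)=\psi(w)\quad\text{a.e.}
\end{equation}
For $h=h_{a'}$ this is the invariance in the statement, and uniqueness is Lemma \ref{complete}(iii). It remains to show that every free $\phi$ equals $\Gamma\psi$ for some $\psi$ within the stated bounds.

Put $\rho=a'/a$. Applying $P_{\rho^k}$ to $P_a\phi=P_{a\rho}\phi$ shows, by induction, that $P_a\phi=P_{a\rho^k}\phi$ for all $k$. Let $\widetilde\phi(w)=\E[\phi(\widetilde X(w))]$. By Lemma \ref{reverse} and Proposition \ref{basic}, for every $\lambda$ and as $k\to\infty$,
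$$\E_{\lambda,a}[\phi(X)]=\E_{\lambda,a\rho^k}[\phi(X)]=\E_{\lambda,a\rho^k}[\widetilde\phi(W)]+o(1)=\E_{\lambda,a}[\widetilde\phi(\rho^{-k}W)]+o(1).$$
The functions $\widetilde\phi(\rho^{-k}\,\cdot)$ lie between $\inf\phi$ and $\sup\phi$. A subsequence converges weak-$*$ in $L^\infty(\mu)$ to some $\psi$ with the same bounds. The law of $W$ has a $\mu$-density, so $\E_{\lambda,a}[\phi(X)]=\E_{\lambda,a}[\Gamma\psi(X)]$ for all $\lambda$. Lemma \ref{complete}(ii) gives $\phi=\Gamma\psi$.\qed

\subsection*{Proof of Proposition \ref{three}}
Suppose first that $\HH$ contains only Sibuya laws, and let $\psi(w)=\mathbf 1_{\{w_1>2w_2\}}$. Then $\Gamma\psi$ is $\HH$-free by \eqref{inv}. Since $\psi(W)$ is not a.s.\ a function of $R$, Lemma \ref{complete}(iii) shows that $\Gamma\psi$ is not of the form \eqref{rank}.

Now let $\HH$ contain $h_a$ and $h_{a'}$, with $\rho=a'/a<1$, and a law $h$ which is not Sibuya. Let $\phi$ be $\HH$-free. By Proposition \ref{two} and \eqref{inv}, $\phi=\Gamma\psi$, where $\psi$ is a.e.\ invariant under $w\mapsto\rho w$ and under $G=G_h/a$. Restrict $\psi$ to a face with $d\ge1$ positive coordinates, identified with $]0,\infty[^d$. It suffices to show that $\psi$ is a.e.\ constant on each of the $d!$ cones on which these coordinates are strictly ordered, for then $\psi(W)$ is a.s.\ a function of $R$.

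\emph{Step 1: the symmetries of $\psi$.} Let $\mathcal G$ be the group of smooth increasing diffeomorphisms $F$ of $]0,\infty[$ such that $\psi\circ F=\psi$ a.e. Let $\mathcal V$ be the vector space of smooth functions $v$ on $]0,\infty[$ such that
$$\sum_{i=1}^dv(w_i)\,\partial_i\psi=0$$
in the sense of distributions. Below, convergence means locally uniform convergence with all derivatives. We use three facts.
\begin{itemize}
\item[(a)] If $F_k\in\mathcal G$ converge to a diffeomorphism $F$, then $F\in\mathcal G$.
\item[(b)] If $F_k\in\mathcal G$, $t_k\to0$ and $(F_k-\mathrm{id})/t_k\to v$, then $v\in\mathcal V$.
\item[(c)] $\mathcal V$ is closed under limits, under the bracket $(u,v)\mapsto uv'-u'v$, and under $v\mapsto(v\circ F)/F'$ for $F\in\mathcal G$.
\end{itemize}
To prove them, put $F^*\zeta(w)=\zeta(F(w))\prod_iF'(w_i)$ for a test function $\zeta$. Then $F\in\mathcal G$ if and only if $\int\psi\,F^*\zeta=\int\psi\,\zeta$ for all $\zeta$. In (a) and (b) the functions $F_k^*\zeta$ are supported in a common compact set. In (a) they converge uniformly to $F^*\zeta$. In (b), $(F_k^*\zeta-\zeta)/t_k$ converges uniformly to $\sum_i\partial_i(v(w_i)\zeta)$. This proves (a) and (b). In (c), limits pass under the integral sign and the bracket corresponds to the commutator of two operators which annihilate $\psi$. The last property is the chain rule applied to $\psi=\psi\circ F$.

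\emph{Step 2: a symmetry tangent to the identity.} The function $G$ is real analytic on a neighbourhood of $[0,\infty[$, because $h$ is analytic in the unit disc. Write $G(w)=cw^l+O(w^{l+1})$ at $0$, with $c>0$ and an integer $l\ge1$. From now on $\varepsilon\to0$ along the powers of $\rho$. The maps $G(\varepsilon w)/\varepsilon^l$ belong to $\mathcal G$ and converge to $cw^l$, which belongs to $\mathcal G$ by (a). Hence
$$J=(G/c)^{1/l}\in\mathcal G .$$
This function is also analytic on a neighbourhood of $[0,\infty[$, and $J'(0)=1$.

If $J$ were the identity, we would have $G_h(w)=acw^l$. But $h(s)\le s$ gives $G_h(w)\le w$, which forces $l=1$ and $ac\le1$. Then $h=h_{ac}$, contrary to the assumption. Therefore
$$J(w)=w+\gamma w^{j+1}+O(w^{j+2}),\qquad\gamma\ne0,\quad j\ge1 .$$

\emph{Step 3: two monomials in $\mathcal V$.} Since $(J(\varepsilon w)/\varepsilon-w)/\varepsilon^j\to\gamma w^{j+1}$, fact (b) gives $w^{j+1}\in\mathcal V$. By (c),
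$$u(w)=\frac{J(w)^{j+1}}{J'(w)}-w^{j+1}\in\mathcal V .$$
If $u$ vanished identically, $J(w)^{-j}-w^{-j}$ would be constant. Letting $w\to\infty$ shows that the constant is zero, so $J$ would be the identity. As $u$ is analytic and $u(w)=O(w^{j+2})$, it follows that $u(w)=\gamma'w^{k+1}+O(w^{k+2})$ with $\gamma'\ne0$ and $k>j$. By (c), the functions $u(\varepsilon w)/\varepsilon^{k+1}$ and their limit belong to $\mathcal V$. Thus $w^{k+1}\in\mathcal V$.

\emph{Step 4: conclusion.} The bracket of $w^{j+1}$ and $w^{m+1}$ is $(m-j)w^{m+j+1}$. Starting from $m=k>j$, we obtain
$$\sum_{i=1}^d(w_i^j)^t\,w_i^{k+1}\,\partial_i\psi=0,\qquad t=0,\dots,d-1 .$$
On a cone with strictly ordered coordinates, this Vandermonde system has a smooth inverse. Hence all the $\partial_i\psi$ vanish there. The cone is connected, so $\psi$ is a.e.\ constant on it.\qed

\subsection*{Proof of Corollary \ref{stat}}
Given $r=(r_1,\dots,r_d)$, let $x^{(m)}$ have coordinate $m^{d-j}$ in position $r_j$ and zeros elsewhere. By \eqref{K}, $K(x^{(m)},r)\to1$. Hence \eqref{rank} implies $f(r)=\lim_m\phi(x^{(m)})$, which gives uniqueness and the dimension.

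For each event $A$, write $P(S\in A\mid X=x)=\sum_rK(x,r)\nu_r(A)$. The limit formula gives $0\le\nu_r(A)\le1$, and therefore
$$|\nu_r(A)-P(S\in A\mid X=x^{(m)})|\le1-K(x^{(m)},r).$$
Thus $\nu_r$ is a uniform limit of probability measures, and is itself a probability measure. If $S$ is not randomized, $P(S\in A\mid X=x)$ is $0$ or $1$. Since $K(x,r)>0$ for every ordering $r$ of the support of $x$, all the corresponding $\nu_r(A)$ equal that value. The value therefore depends only on the support.\qed

\subsection*{Proof of Proposition \ref{light}}
Rescaling $B$ and $t$, assume $b_1=b_2=1$. The geometric case is then $b_k\equiv1$. Let $b(x,y)$ be the coefficient of $\prod_is_i^{y_i}$ in $\prod_iB(s_i)^{x_i}$. For the cluster law with parameter $t$,
$$P_h\phi(x)=\frac{\sum_yb(x,y)\phi(y)t^{|y|}}{\sum_yb(x,y)t^{|y|}} .$$
If this ratio is constant on $I$, the two power series are proportional, and their lowest terms show that the constant is $\phi(x)$. By Lemma \ref{complete}(i), $\phi$ is therefore free if and only if
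\begin{equation}\label{coef}
\sum_{|y|=|x|+c}b(x,y)\{\phi(y)-\phi(x)\}=0\qquad\text{for all $x$ and all integers $c\ge1$.}
\end{equation}
With $e_i$ the $i$-th unit vector, put
$$A_c\phi(x)=\sum_ix_i\,\phi(x+ce_i),\qquad L_c=A_c-A_0 .$$
For $c=1$, condition \eqref{coef} reads $L_1\phi=0$. It says that $\phi$ is harmonic for P\'olya's urn (cf.\ Blackwell and Kendall, 1964).

In the geometric case $b(x,y)$ equals
$$\bar b(x,y)=\prod_i\frac{x_i(x_i+1)\cdots(y_i-1)}{(y_i-x_i)!},\qquad y\ge x .$$
For fixed $x\ne0$ and $|y|=|x|+c$, this is proportional to the $c$-step transition probability of the urn. Hence $L_1\phi=0$ implies \eqref{coef} with $\bar b$ in place of $b$. The function $\phi(x)=x_1(x_1+1)/\{|x|(|x|+1)\}$, with $\phi(0)=0$, satisfies $L_1\phi=0$. It differs at $e_1+e_2$ and $2e_1+2e_2$, unlike any function \eqref{rank}. So the geometric class is not rigid.

Otherwise, let $k\ge2$ be the least index with $b_{k+1}\ne1$, and let $\phi$ be free. For $|y|=|x|+k$, the difference $b(x,y)-\bar b(x,y)$ is $(b_{k+1}-1)x_i$ if $y=x+ke_i$, and zero otherwise. Subtracting the two versions of \eqref{coef} gives $L_k\phi=0$. Direct computation gives $A_cA_m-A_mA_c=(c-m)A_{c+m}$, whence
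$$L_cL_1-L_1L_c=(c-1)L_{c+1}-cL_c+L_1 .$$
By induction, $L_c\phi=0$ for every $c\ge k$.

We show that a bounded $\phi$ with this last property has the form \eqref{rank}, by induction on the number of variables. With no variables there is nothing to prove. Fix a Banach limit, and let $\phi_i(x_{-i})$ be its value on the sequence $c\mapsto\phi(x+ce_i)$, where $x_{-i}$ omits the $i$-th coordinate. By shift invariance this value does not depend on $x_i$. Applying the Banach limit to $L_c\phi(x)=0$ gives
\begin{equation}\label{first}
\phi(x)=\sum_i\frac{x_i}{|x|}\,\phi_i(x_{-i}),\qquad x\ne0 .
\end{equation}
In particular, $\phi(x)\to\phi_i(x_{-i})$ as $x_i\to\infty$ with $x_{-i}$ fixed. For fixed $c\ge k$, the equation $L_c\phi=0$ then yields
$$x_i\{\phi(x+ce_i)-\phi(x)\}\to-L_c\phi_i(x_{-i}),$$
where on the right $L_c$ acts on the remaining variables. If this limit were not zero, summing the increments over $x_i=c,2c,\dots$ would make $\phi$ unbounded. Hence $L_c\phi_i=0$, and by induction $\phi_i$ has the form \eqref{rank} for some $f_i$. By \eqref{K} and \eqref{first}, so has $\phi$, with $f(\emptyset)=\phi(0)$ and $f(r_1,\dots,r_d)=f_{r_1}(r_2,\dots,r_d)$.\qed

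\subsection*{Proof of Proposition \ref{minimax}}
In both cases we construct $S^*$ whose law, for every $\lambda$, is a weak limit of mixtures over $h\in\HH$ of the laws of $S$. Inequality \eqref{risk} then follows from the Portmanteau Theorem.

(i) Shifting a non-increasing p.m.f.\ $q$ by $y$ moves it by at most $\min\{1,yq(1)\}$ in total variation. By dominated convergence, we can choose $q_1,q_2,\dots$ in $\HH$ so that $q_i*q_j$ is within $2^{-j}$ of $q_j$ whenever $i<j$. By the triangle inequality, convolving $q_j$ with $l$ laws of smaller index moves it by at most $l2^{-j}$.

For $r=(r_1,\dots,r_d)$ and $j_1>\dots>j_d$, let $\nu_r(j_1,\dots,j_d)$ be the law of $S$ when the counts in positions $r_1,\dots,r_d$ are independent with p.m.f.s $q_{j_1},\dots,q_{j_d}$ and the others are zero. These laws lie in a compact metric space for weak convergence, which has finite partitions into sets of arbitrarily small diameter. Ramsey's theorem (Ramsey, 1930) states that, for any finite colouring of the $d$-subsets of an infinite set, some infinite subset has all its $d$-subsets of one colour. Applying it repeatedly gives infinite sets $I_1\supset I_2\supset\cdots$, with $\min I_m\ge m$, such that for each $r$ the laws $\nu_r(j_1,\dots,j_d)$ with indices in $I_m$ form a set of diameter at most $1/m$. The closures of these sets shrink to a single law $\nu_r$. Let $S^*$ have conditional law $\nu_R$ given $R$.

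Select $m$ indices from $I_m$, and let $h^{(m)}\in\HH$ be the uniform mixture of the corresponding $q_j$. Counts with this cluster law can be generated as follows. Take independent Poisson numbers $N_i$ of clusters, with means $\lambda_i$, and give each cluster an independent uniform mark. A cluster with mark in $](l-1)/m,l/m]$ receives the $l$-th largest selected index $j$ and a size drawn from $q_j$. Let $R^0$ list the units with $N_i>0$ by increasing smallest mark. It is the censoring order of Poisson counts, so it has the law of $R$.

Condition on $N$ and on the marks. Almost surely, for large $m$ all the clusters receive distinct indices. Retaining in each unit only the cluster with the largest index then changes the conditional law of $X$ by at most $|N|2^{-m}$, and the retained indices decrease along $R^0$. Hence the conditional law of $S$ converges weakly to $\nu_{R^0}$. By dominated convergence, the law of $S$ under $(\lambda,h^{(m)})$ converges weakly to that of $S^*$.

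(ii) Let $Q(w,\cdot)$ be the law of $S$ computed from $\widetilde X(w)$. By Lemma \ref{reverse} and Proposition \ref{basic}, the law of $S$ under $(\lambda,h_c)$ is within $n\eta(c)+c|\lambda|$ of $\int Q(v/c,\cdot)\,\pi_\lambda(dv)$. Put
$$Q_m(v,\cdot)=\frac1m\int_m^{2m}Q(e^tv,\cdot)\,dt .$$
For $v\ne0$, the laws $Q_m(v,\cdot)$ and $Q_m(v/|v|,\cdot)$ are within $\big|\log|v|\big|/m$ of each other. By dominated convergence, the average over $t\in[m,2m]$ of the laws of $S$ under $(\lambda,h_{e^{-t}})$ is within $o(1)$ of $\E_\lambda[Q_m(D,\cdot)]$.

Let $\tau$ be the law of $D$ for $\lambda=(1,\dots,1)$. It dominates the law of $D$ for every $\lambda$. The measures $\tau(dv)Q_m(v,ds)$ live on a compact metric space and have first marginal $\tau$. A subsequence therefore converges weakly to a measure of the form $\tau(dv)Q^*(v,ds)$. Approximating the $\tau$-density of the law of $D$ by continuous functions in $L^1(\tau)$ shows that, along this subsequence, $\E_\lambda[Q_m(D,\cdot)]$ converges weakly to $\E_\lambda[Q^*(D,\cdot)]$ for every $\lambda$. Let $S^*$ have conditional law $Q^*(D,\cdot)$ given $D$.\qed

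\end{document}
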